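# Optimality of the hyper-scaled NLP relaxation among regular difference relaxations for maximum-entropy remote sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum-entropy remote sampling problem (MERSP), we choose $s$ of $n$ jointly Gaussian variables in order to learn as much as possible about unobservable targets. The objective is a difference of two log-determinants. The hyper-scaled NLP (hNLP) bound of Ponte, Fampa and Lee extends both terms to fractional points by one formula, whose differences are concave for Loewner-ordered matrices. They left open whether stronger formulas can be used in this way.

We establish the limits of this approach for positive-definite covariance matrices. Consider any exact extension whose differences are concave on a Loewner interval starting at a diagonal matrix. Call it regular if it extends to independent copies of an instance at no extra cost per copy, while its differences stay below a constant per target. We prove that the Identity version of the NLP formula gives the least objective among all regular extensions, at every point of every instance. Without regularity, we prove the same inequality at replicated points of explicit instances. It follows that the best regular bound with a common g-scaling is obtained by convex minimization. We also show that the linx, BQP and factorization formulas have nonconcave differences for any fixed scaling parameters. Finally, we give instances that the spectral bound solves at the root, but on which branch-and-bound needs $2^{n/2-O(n^{2/3})}$ nodes with any difference bounds, regular or not, even if the two matrices are scaled separately at every node.

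## 1. Introduction

Consider a Gaussian vector with observable components indexed by $N:=\{1,\dots,n\}$ and target components indexed by $T$. We assume throughout that its covariance matrix is positive definite. Let $B$ be the covariance matrix of the observable components, and let $B_T$ be their covariance matrix given the targets. Then $B\succeq B_T\succ0$, and every such pair arises in this way, with $\operatorname{rank}(B-B_T)$ targets. For an integer $0<s<n$, the *maximum-entropy remote sampling problem* is

$$
z(B,B_T,s):=\max\{\operatorname{ldet}B[S]-\operatorname{ldet}B_T[S]\;:\;S\subset N,\ |S|=s\},\tag{MERSP}
$$

where $B[S]$ is the principal submatrix indexed by $S$. Dropping the second term gives the *maximum-entropy sampling problem* (MESP).

**Literature.** MERSP goes back to [Bueso, Angulo and Alonso, 1998] and [Anstreicher, Fampa, Lee and Williams, 2001]. The latter paper gave a spectral bound, and it obtained a convex relaxation by subtracting two copies of the NLP objective for MESP of [Anstreicher, Fampa, Lee and Williams, 1999]. Closely related "virtual noise" relaxations appear in [Liu et al., 2016] and [Pázman, Hainy and Müller, 2022]. By adding a scalar $\psi$ and a diagonal "g-scaling" (see [Chen, Fampa and Lee, 2025]), [Ponte, Fampa and Lee, 2026] obtained the hNLP bound. We refer to that paper as [PFL].

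For MESP, later relaxations are often much stronger than the NLP bound. These include the BQP bound [Anstreicher, 2018], the linx bound [Anstreicher, 2020], and the factorization bound [Nikolov, 2015], [Chen, Fampa and Lee, 2023]; see [Shen and Kılınç-Karzan, 2026] for recent comparisons. [PFL] proposed carrying them over to MERSP, and reported that the same subtraction does not appear to give convexity for linx or BQP and is hard to analyze for factorization. They also proposed giving the two matrices different g-scalings. Most recently, [Anstreicher, Fampa, Lee, Li and Ponte, 2026] enlarged the known range of concavity of the NLP-Id objective for MESP.

These works analyze particular formulas. We know of no earlier lower bound that holds for all formulas that can be subtracted in this way.

**Our approach.** We keep only the two properties that make the hNLP construction work. The formula is exact at binary points, and its differences are concave for ordered pairs of matrices.

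Differences telescope. So we can join two matrices by a monotone chain and apply Jensen's inequality to each link, using a different random subset for each link. We design a chain whose total is exactly the NLP objective. It lives on many copies of the instance and is built from the Hoeffding decomposition of a product space (see [Efron and Stein, 1981]). The familiar tensor-power trick then brings the inequality back to a single copy.

**Organization and Contributions.** In §2, we define *difference relaxations* and the associated *difference bounds*. These include the original and complementary hNLP bounds, and they allow two different g-scalings.

In §3, we turn any instance into a larger one on which no difference relaxation improves on hNLP with the Identity strategy (hNLP-Id), at prescribed replicated points.

In §4, we prove our main result, Theorem 8: among *regular* difference relaxations, the hNLP-Id formula is pointwise least. We deduce that the best regular bound with a common g-scaling is the optimally scaled hNLP-Id bound, and that optimizing this scaling is a convex problem.

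In §5, we prove that the linx, BQP and factorization objectives have nonconcave differences on every spectral interval, for any fixed scaling parameters.

In §6, we give a linear gap and an exponential branch-and-bound (B&B) lower bound. Both hold for all difference bounds, without regularity.

In §7, we describe the kinds of relaxations that our results leave open.

**Further Notation.** We write $\mathbf e$ for an all-ones vector, $\mathbf e_i$ for a unit vector, $\mathbf 1_S$ for the indicator vector of $S$, and $\lambda_i(\cdot)$ for the $i$-th greatest eigenvalue. We let $\mathcal P(n,s):=\{x\in[0,1]^n:\mathbf e^{\mathsf T}x=s\}$ and $X:=\operatorname{Diag}(x)$. A *random selection with mean* $x$ is a random $s$-subset $S$ with $\mathbb E\,\mathbf 1_S=x$. For a sign $\varepsilon\in\{+,-\}$, we write $C_1\succeq_\varepsilon C_2$ if $\varepsilon(C_1-C_2)\succeq0$. For positive-definite $U\succeq_\varepsilon L$, we let
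$$\mathcal I(L,U):=\{C:U\succeq_\varepsilon C\succeq_\varepsilon L\}.$$
The letters $D$ and $\Phi$ denote positive-definite diagonal matrices. For any function $G(x;C)$, we abbreviate
$$G(x;C_1,C_2):=G(x;C_1)-G(x;C_2).$$

## 2. Difference relaxations

A *difference relaxation of type* $\varepsilon$ on an interval $\mathcal I=\mathcal I(L,U)$ is a function $G:\mathcal P(n,s)\times\mathcal I\to\mathbb R$ such that

- **(D1)** $G(\mathbf 1_S;C)=\operatorname{ldet}C[S]$ for all $|S|=s$ and $C\in\mathcal I$;
- **(D2)** $G(\cdot\,;C_1,C_2)$ is concave whenever $C_1\succeq_\varepsilon C_2$ lie in $\mathcal I$.

We do not ask that $G$ be continuous in $C$, concave in $x$, or efficiently computable.

Suppose that $C_1:=\Phi_1B\Phi_1$ and $C_2:=\Phi_2B_T\Phi_2$ lie in $\mathcal I$, with $C_1\succeq_\varepsilon C_2$. Then

$$
\sup\Big\{G(x;C_1,C_2)-2\sum_{i\in N}x_i\log\frac{(\Phi_1)_{ii}}{(\Phi_2)_{ii}}\;:\;x\in\mathcal P(n,s)\Big\}\tag{DB}
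$$

is a convex relaxation of MERSP that is exact at binary points. We call its value a *difference bound*. It has a *common g-scaling* if $\Phi_1=\sqrt\psi\,\Phi_2$ for some $\psi>0$.

The basic example is the NLP formula

$$
G_{\rm NLP}(x;C):=\operatorname{ldet}\big(\operatorname{Diag}((\gamma d)^x)+\gamma\operatorname{Diag}(x^{p/2})(C-D)\operatorname{Diag}(x^{p/2})\big)-s\log\gamma,
$$

where $D=\operatorname{Diag}(d)$ and powers of vectors are taken componentwise.

**Theorem 1** ([Anstreicher, Fampa, Lee and Williams, 2001, Theorem 4.1]; see [PFL, Theorem 2]). *Let $p\ge\mathbf e$, and let $0<\gamma d_i\le\exp(p_i-\sqrt{p_i})$ for all $i$. If $0\prec C_1\preceq C_2\preceq D$, then $G_{\rm NLP}(\cdot\,;C_1,C_2)$ is concave on $(0,1]^n$.*

For these parameters, $(\gamma d_i)^{x_i}\ge\gamma d_ix_i^{p_i}$ (see the proof of [PFL, Lemma 11]). So the matrix in $G_{\rm NLP}$ is positive definite on the closed cube, and concavity extends there by continuity. Hence $G_{\rm NLP}$ is a difference relaxation of type $-$ on every $\mathcal I(D,U)$. With a common g-scaling, (DB) is then the original hNLP bound.

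Complementing exchanges the two types. If $G$ is a difference relaxation for cardinality $n-s$, then

$$
\overline G(x;C):=G(\mathbf e-x;C^{-1})+\operatorname{ldet}C\tag{1}
$$

is one of the opposite type for cardinality $s$, because $\det C[S]=\det C\cdot\det C^{-1}[N\setminus S]$. So the complementary hNLP bound is a difference bound of type $+$.

The Identity strategy takes $p=\gamma d=\mathbf e$. After absorbing the g-scaling into $D$, its formula is

$$
g_D(x;C):=\operatorname{ldet}\big(I_n+X(D^{-1/2}CD^{-1/2}-I_n)\big)+\sum_{i\in N}x_i\log D_{ii}.
$$

From $\big(I_n+(I_n-X)(C^{-1}-I_n)\big)C=I_n+X(C-I_n)$, we get

$$
g_D(x;C)=g_{D^{-1}}(\mathbf e-x;C^{-1})+\operatorname{ldet}C.\tag{2}
$$

This identity underlies [Anstreicher, Fampa, Lee, Li and Ponte, 2026, Theorem 9]. It shows that $g_D$ is a difference relaxation on $\mathcal I(D,U)$ for both types. For $x>0$, we also have

$$
g_D(x;C_1,C_2)=\operatorname{ldet}(C_1+W)-\operatorname{ldet}(C_2+W),\qquad W:=D(X^{-1}-I_n).\tag{3}
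$$

We will use two elementary lemmas repeatedly.

**Lemma 2.** *Let $G$ be a difference relaxation of type $\varepsilon$ on $\mathcal I$, and let $M_\ell\succeq_\varepsilon\dots\succeq_\varepsilon M_0$ lie in $\mathcal I$. If $S_1,\dots,S_\ell$ are random selections, each with mean $x$, then*

$$
G(x;M_\ell,M_0)\ge\sum_{j=1}^{\ell}\mathbb E\big(\operatorname{ldet}M_j[S_j]-\operatorname{ldet}M_{j-1}[S_j]\big).
$$

*Proof.* The left-hand side is $\sum_jG(x;M_j,M_{j-1})$. By (D2) and Jensen's inequality, the $j$-th term is at least $\mathbb E\,G(\mathbf 1_{S_j};M_j,M_{j-1})$. Now apply (D1). ∎

**Lemma 3.** *If symmetric matrices $M,M'$ have all their eigenvalues in $[\alpha,\beta]\subset(0,\infty)$, then $|\operatorname{ldet}M-\operatorname{ldet}M'|\le\operatorname{rank}(M-M')\log(\beta/\alpha)$.*

*Proof.* The eigenvalues of $M^{-1/2}M'M^{-1/2}$ lie in $[\alpha/\beta,\beta/\alpha]$, and at most $\operatorname{rank}(M-M')$ of them differ from $1$. ∎

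## 3. Instances on which hNLP-Id cannot be improved

Fix integers $q\ge2$ and $k\ge1$, and let

$$m:=q^k,\qquad r:=(q-1)^k.$$

We index $m$ copies of $N$ by $\Omega:=\mathbb Z_q^k$, and we regard vectors in $\mathbb R^m$ as functions on $\Omega$.

Let $E:=\frac1q\mathbf e\mathbf e^{\mathsf T}$, of order $q$. For $J\subseteq\{1,\dots,k\}$, define

$$
\Pi_J:=Q_1\otimes\dots\otimes Q_k,\qquad Q_j:=\begin{cases}E,&j\in J;\\ I_q-E,&j\notin J.\end{cases}
$$

These are mutually orthogonal projections that sum to $I_m$. The range $H_J$ of $\Pi_J$ consists of the functions that are constant along each coordinate in $J$ and sum to zero along each other coordinate. In particular, $\dim H_\emptyset=r$, and $r/m\to0$ as $k\to\infty$.

Let $x\in\mathcal P(n,s)$ with $qx$ integral, and let $\hat x:=\mathbf e\otimes x\in\mathcal P(mn,ms)$. For $J\ne\emptyset$ and $a\in\mathbb Z_q$, define

$$
\sigma_{J,a}(\omega):=\Big(a+\sum_{j\in J}\omega_j\Big)\bmod q\ \in\{0,\dots,q-1\},
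$$
$$
S_{J,a}:=\{(\omega,i)\in\Omega\times N:\sigma_{J,a}(\omega)<qx_i\}.
$$

The function $\sigma_{J,a}$ takes each value equally often, so $|S_{J,a}|=ms$. Each $(\omega,i)$ belongs to $S_{J,a}$ for exactly $qx_i$ values of $a$. Therefore, for uniformly random $a$, the set $S_{J,a}$ is a random selection with mean $\hat x$.

The next lemma is the key step. It shows that the NLP objective at a fractional point occurs inside an actual principal minor of a larger matrix.

**Lemma 4.** *Let $M:=\sum_J\Pi_J\otimes M_J$, where the $M_J$ are positive definite of order $n$ and $M_\emptyset=D$. For every $J\neq\emptyset$ and $a\in\mathbb Z_q$, the quantity*

$$\operatorname{ldet}M[S_{J,a}]-\dim(H_J)\,g_D(x;M_J)$$

*does not depend on $M_J$.*

*Proof.* Replacing every $M_{J'}$ by $D^{-1/2}M_{J'}D^{-1/2}$, and $D$ by $I_n$, shifts both terms by amounts independent of $M_J$. So we may assume that $D=I_n$. Write $\sigma:=\sigma_{J,a}$, $S:=S_{J,a}$ and $P:=\operatorname{Diag}(\mathbf 1_S)$. Then

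$$\det M[S]=\det\big(I+P(M-I)\big).$$

We first claim that, for $h\in H_J$ and $\varphi:\mathbb Z_q\to\mathbb R$ with mean $\bar\varphi$,

$$
h\cdot\varphi(\sigma)-\bar\varphi\,h\in H_\emptyset.\tag{4}
$$

Along a coordinate in $J$, the function $h$ is constant and $\varphi(\sigma)-\bar\varphi$ sums to zero. Along any other coordinate, $\varphi(\sigma)-\bar\varphi$ is constant and $h$ sums to zero. So their product sums to zero along every coordinate, which is (4).

Let $V$ be the span of all such products $h\cdot\varphi(\sigma)$. It contains $H_J$, and (4) gives $V=H_J\oplus V'$ with $V'\subseteq H_\emptyset$. Let $\mathcal V:=V\otimes\mathbb R^n$. We record how $P$ and $M-I$ act on this space.

- The matrix $P$ multiplies the $i$-th component function by $\varphi_i(\sigma)$, where $\varphi_i$ is the indicator of $\{0,\dots,qx_i-1\}$. So $P$ preserves $\mathcal V$. Because $\varphi_i$ has mean $x_i$, (4) gives
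$$P(h\otimes v)\in h\otimes Xv+V'\otimes\mathbb R^n\qquad(h\in H_J,\ v\in\mathbb R^n).$$
- For $h\in H_J$, the matrix $M-I$ maps $h\otimes v$ to $h\otimes(M_J-I_n)v$. It vanishes on $V'\otimes\mathbb R^n$, because $M_\emptyset=I_n$. So it also preserves $\mathcal V$.

Both matrices are symmetric, so they preserve $\mathcal V^\perp$ as well. Hence $\det(I+P(M-I))$ is the product of the determinants of the restrictions to $\mathcal V$ and to $\mathcal V^\perp$.

On $\mathcal V^\perp$, the term $\Pi_J\otimes M_J$ vanishes, so that factor does not depend on $M_J$. On $\mathcal V=(H_J\otimes\mathbb R^n)\oplus(V'\otimes\mathbb R^n)$, the operator $I+P(M-I)$ is block triangular, with diagonal blocks $I\otimes(I_n+X(M_J-I_n))$ and $I$. Its log-determinant is therefore $\dim(H_J)\,g_{I_n}(x;M_J)$. ∎

**Theorem 5.** *Let $C_1\succeq_\varepsilon C_2\succeq_\varepsilon D$ be positive definite, and define*

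$$
\hat C_i:=(I_m-\Pi_\emptyset)\otimes C_i+\Pi_\emptyset\otimes D\quad(i=1,2),\qquad\hat D:=I_m\otimes D.
$$

*Let $G$ be any difference relaxation of type $\varepsilon$ on $\mathcal I(\hat C_2,\hat C_1)$, for cardinality $ms$. Then, for every $x\in\mathcal P(n,s)$ with $qx$ integral,*

$$
G(\hat x;\hat C_1,\hat C_2)\ \ge\ (m-r)\,g_D(x;C_1,C_2)\ =\ g_{\hat D}(\hat x;\hat C_1,\hat C_2).\tag{5}
$$

*If such an $x$ maximizes $g_D(\cdot\,;C_1,C_2)$ over $\mathcal P(n,s)$, then $G$ does not give a smaller bound for the pair $(\hat C_1,\hat C_2)$ than $g_{\hat D}$ does.*

*Proof.* In the notation of Lemma 4, $\hat C_i$ is the matrix with $M_J=C_i$ for all $J\neq\emptyset$. Start from $\hat C_2$, and switch the $M_J$ from $C_2$ to $C_1$ one at a time. This gives a monotone chain ending at $\hat C_1$.

For the link that switches $M_J$, use the random selection $S_{J,a}$. By Lemma 4, the log-determinant on $S_{J,a}$ changes by exactly $\dim(H_J)\,g_D(x;C_1,C_2)$, for every $a$. Because $\sum_{J\ne\emptyset}\dim H_J=m-r$, Lemma 2 gives the inequality in (5). The equality follows by diagonalizing $\Pi_\emptyset$ in the definition of $g_{\hat D}$, and it holds for all $x\in\mathcal P(n,s)$.

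Translations of $\Omega$ permute the copies transitively and commute with $\Pi_\emptyset$. So they leave the concave function $g_{\hat D}(\cdot\,;\hat C_1,\hat C_2)$ invariant. By averaging, its maximum is attained at a point of the form $\mathbf e\otimes x'$. That maximum is therefore $(m-r)\max_{x'}g_D(x';C_1,C_2)$, which proves the last assertion. ∎

The relaxation $G$ in Theorem 5 may be designed for this one pair of matrices.

**Example 6.** Let $q=n=2$, $s=1$, $C_1=cI_2$ with $c>1$, and $C_2=D=I_2$. Each $H_J$ is spanned by one column of a Hadamard matrix, and the chain raises the corresponding eigenvalues from $1$ to $c$ in turn. Every difference relaxation for the pair $(\hat C_1,I_{2m})$ gives a bound of at least $2(m-1)\log\frac{1+c}{2}$, and $g_{\hat D}$ attains this value. The integer optimum is at most $m\log c$. ♣

## 4. Optimality among regular relaxations

### 4.1. The pointwise lower bound

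Relaxations used in practice are given by formulas that apply in every dimension. We need only two consequences of this.

A difference relaxation $G$ on $\mathcal I(D,U)$, with $D$ diagonal, is *regular* if there are a constant $K\ge 0$ and difference relaxations $G_m$ ($m\ge1$) with the following properties. Each $G_m$ has the same type as $G$, is defined on $\mathcal I(I_m\otimes D,I_m\otimes U)$ for cardinality $ms$, and satisfies

- **(R1)** $G_m(\mathbf e\otimes x;I_m\otimes C_1,I_m\otimes C_2)\le m\,G(x;C_1,C_2)$ for all $x$ and all $C_1\succeq_\varepsilon C_2$;
- **(R2)** $G_m(y;M_1,M_2)\le K\operatorname{rank}(M_1-M_2)$ for all $y$ and all $M_1\succeq_\varepsilon M_2$.

Condition (R1) says that independent copies do not make the relaxation worse per copy. Condition (R2) says that the objective is at most a constant per target.

**Remark 7.** The formulas $G_{\rm NLP}$ and $g_D$ of type $-$ are regular. With the parameters repeated in each copy, (R1) is an equality. Condition (R2) holds with $K=0$, because the formulas are nondecreasing in $C$. Complementing by (1) preserves regularity, by Lemma 3 and the identity $\operatorname{rank}(M_1^{-1}-M_2^{-1})=\operatorname{rank}(M_1-M_2)$. So every hNLP relaxation is regular, and $g_D$ is regular for both types.

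More generally, consider a formula $\operatorname{ldet}Q(x,C)+\sum_i\phi_i(x_i)$, where $Q$ is a fixed noncommutative polynomial in $C$ and in diagonal matrices that depend componentwise on $x$. Suppose that $Q$ is symmetric, with eigenvalues in a compact subset of $(0,\infty)$ that does not depend on $m$. Then (R1) is an equality, and (R2) follows from Lemma 3. Such a formula is regular as soon as it satisfies (D1) and (D2) for every $m$.

**Theorem 8.** *Let $G$ be a regular difference relaxation of type $\varepsilon$ on $\mathcal I(D,U)$. For all $C_1\succeq_\varepsilon C_2$ in $\mathcal I(D,U)$ and all $x\in\mathcal P(n,s)$,*

$$G(x;C_1,C_2)\ \ge\ g_D(x;C_1,C_2).$$

*The inequality is best possible, because $g_D$ is itself regular.*

*Proof.* First let $x$ be rational, and choose $q\ge2$ with $qx$ integral. For $k\ge1$, take $m,r,\hat x,\hat C_i$ as in §3. Then

$$
I_m\otimes C_i\succeq_\varepsilon\hat C_i\succeq_\varepsilon I_m\otimes D,\qquad\operatorname{rank}(I_m\otimes C_i-\hat C_i)\le rn.
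$$

By (R1) and telescoping,

$$
m\,G(x;C_1,C_2)\ \ge\ G_m(\hat x;I_m\otimes C_1,\hat C_1)+G_m(\hat x;\hat C_1,\hat C_2)-G_m(\hat x;I_m\otimes C_2,\hat C_2).
$$

Let $[\alpha,\beta]\subset(0,\infty)$ contain the eigenvalues of $D$ and $U$. It then contains the eigenvalues of every principal submatrix of the matrices above. We bound the three values of $G_m$ in turn.

- The first is at least $-rn\log(\beta/\alpha)$, by Lemma 2 with one link and Lemma 3.
- The second is at least $(m-r)\,g_D(x;C_1,C_2)$, by Theorem 5.
- The third is at most $Krn$, by (R2).

Hence

$$
G(x;C_1,C_2)\ge\Big(1-\frac rm\Big)g_D(x;C_1,C_2)-\frac rm\,n\big(K+\log(\beta/\alpha)\big).
$$

As $k\to\infty$, we have $r/m=(1-1/q)^k\to0$. This proves the inequality for rational $x$.

An arbitrary $x$ lies in the relative interior of some face of $\mathcal P(n,s)$. Rational points are dense there, and the concave function $G(\cdot\,;C_1,C_2)$ is continuous there. So the inequality passes to $x$. ∎

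**Remark 9.** If $C_2=D$, then $\hat C_2=I_m\otimes C_2$, and the proof does not use (R2). Regularity cannot be dropped altogether. For $s=1$, the function $G(x;C):=\sum_ix_i\log C_{ii}$ is a difference relaxation, and for $c>1$,
$$G(\mathbf e/n;cI_n,I_n)=\log c<n\log\big(1+\tfrac{c-1}{n}\big)=g_{I_n}(\mathbf e/n;cI_n,I_n).$$

Theorem 8 also shows that a restriction like $C_2\preceq D$ in Theorem 1 is unavoidable. A regular formula that works without one gives only a trivial bound.

**Corollary 10.** *Let $C_1\succeq_\varepsilon C_2$ be positive definite, and let $x\in\mathcal P(n,s)$ with $0<x<\mathbf e$.*

1. *If $\varepsilon=+$ and $G$ is regular on $\mathcal I(\delta I_n,C_1)$ for all small $\delta>0$, then $G(x;C_1,C_2)\ge\operatorname{ldet}C_1-\operatorname{ldet}C_2$.*
2. *If $\varepsilon=-$ and $G$ is regular on $\mathcal I(\delta I_n,C_1)$ for all large $\delta$, then $G(x;C_1,C_2)\ge0$.*

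*Proof.* Apply Theorem 8 with $D=\delta I_n$, and let $\delta\to0$ or $\delta\to\infty$ in (3). ∎

### 4.2. The best scaling parameters

By Theorem 8, replacing a regular $G$ by $g_D$ never increases (DB), whatever $\Phi_1$ and $\Phi_2$ are. For a common g-scaling, we can also identify the best parameters. Let

$$\psi_-:=1/\lambda_1(B_T^{-1}B),\qquad\psi_+:=1/\lambda_n(B_T^{-1}B),$$

and define

$$
z_\varepsilon(D):=\max_{x\in\mathcal P(n,s)}g_D(x;\psi_\varepsilon B,B_T)-s\log\psi_\varepsilon,\qquad z_\varepsilon^*:=\inf\{z_\varepsilon(D):B_T\succeq_\varepsilon D\}.
$$

**Corollary 11.**

1. *The infimum of all regular difference bounds with a common g-scaling is $\min\{z_-^*,z_+^*\}$.*
2. *The values $z_-^*$ and $z_+^*$ are the infima, over $\psi$ and the g-scaling, of the original and the complementary hNLP-Id bounds, respectively.*
3. *The function $z_+$ is convex in $D$ on $\{D\preceq B_T\}$, and $z_-$ is convex in $D^{-1}$ on $\{D^{-1}\preceq B_T^{-1}\}$.*

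*Proof.* For item 1, let $G$ be regular on $\mathcal I(D',U)$, let $\Phi_1=\sqrt\psi\,\Phi_2$, and put $D:=\Phi_2^{-2}D'$. Then $\psi B\succeq_\varepsilon\psi_\varepsilon B\succeq_\varepsilon B_T\succeq_\varepsilon D$. By Theorem 8, the objective of (DB) is at least $g_D(x;\psi B,B_T)-s\log\psi$. By Lemma 2,
$$g_D(x;\psi B,\psi_\varepsilon B)\ge s\log(\psi/\psi_\varepsilon).$$
So the bound is at least $z_\varepsilon(D)$. Conversely, each $z_\varepsilon(D)$ is a regular difference bound.

For item 2, the Identity strategy with g-scaling $\Phi$ corresponds to $D=\lambda_1(\Phi B_T\Phi)\,\Phi^{-2}$ in the original case. By (2), it corresponds to $D^{-1}=\lambda_1(\Phi B_T^{-1}\Phi)\,\Phi^{-2}$ in the complementary case. These are exactly the admissible $D$ for which $B_T-D$ is singular. Any other admissible $D$ can be moved toward $B_T$ by a scalar factor until this happens. The objective does not increase along the way, because the gradient of (3) in $W$ is $(C_1+W)^{-1}-(C_2+W)^{-1}$. This gradient is negative semidefinite for type $+$ and positive semidefinite for type $-$.

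For item 3, let $\varepsilon=+$ and $x>0$, and put $P_i:=(C_i+W)^{-1}$, so that $P_2\succeq P_1\succ0$. The second derivative of (3) in $W$, along a symmetric direction $Z$, is

$$
\operatorname{tr}(P_2ZP_2Z)-\operatorname{tr}(P_1ZP_1Z)=\operatorname{tr}\big((P_2-P_1)Z(P_2+P_1)Z\big)\ge0.
$$

This is the known convexity of Gaussian mutual information in the noise covariance (see [Diggavi and Cover, 2001]). Because $W$ is linear in $D$, and positive points are dense in $\mathcal P(n,s)$, the function $z_+$ is a supremum of convex functions. The case $\varepsilon=-$ follows from (2). ∎

In particular, the Diagonal and Trace strategies cannot beat the Identity strategy once the g-scaling is optimized. This agrees with the experiments in [PFL]. Item 3 also gives a convex formulation of the g-scaling problem, which [PFL] minimize locally.

## 5. The linx, BQP and factorization objectives

We now treat the three candidates named in [PFL]. Up to affine terms in $x$ that do not involve $C$, the linx and BQP objectives are

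$$
\tfrac12\operatorname{ldet}\big(C\operatorname{Diag}(u\circ x)C+\operatorname{Diag}(v\circ(\mathbf e-x))\big)
\qquad\text{and}\qquad
\operatorname{ldet}\big((\Phi C\Phi)\circ Y+I_n-X\big).
$$

Here $\circ$ is the entrywise product, and the parameters $u,v>0$ and $\Phi$ cover both ordinary scaling and g-scaling. For BQP, the pair $(x,Y)$ ranges over a convex set that contains every $(\mathbf 1_S,\mathbf 1_S\mathbf 1_S^{\mathsf T})$ with $|S|=s$.

For the factorization objective, with or without g-scaling, we use only (D1) and the homogeneity $G(x;cC)=G(x;C)+s\log c$ (see [Chen, Fampa and Lee, 2023, 2025]).

**Proposition 12.** *Let $n=4$, $s=2$, $0<\alpha<\beta$ and $\varepsilon\in\{+,-\}$. For each of the three objectives, and for any fixed scaling parameters, there are $C_1\succeq_\varepsilon C_2$ with eigenvalues in $[\alpha,\beta]$ for which the difference of the objectives is not concave.*

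*Proof.* **linx.** Consider matrices $C=(c_{ij})$ whose only nonzero off-diagonal entries are $c_{13}=c_{31}$, and points $x=(\xi,1-\xi,0,1)$. The linx matrix is block diagonal, and its block on $\{1,3\}$ has determinant

$$v_1v_3(1-\xi)+u_1v_3\,\xi\,c_{11}^2+u_1v_1\,\xi(1-\xi)\,c_{13}^2.$$

Let $\theta(C)$ be the objective at $\xi=\frac12$ minus its average at $\xi=0$ and $\xi=1$. If all differences were concave, we would have $\theta(C_1)\ge\theta(C_2)$ whenever $C_1\succeq_\varepsilon C_2$.

Take $\alpha I\prec C\prec\beta I$ with $c_{13}\ne0$. Then $\partial\theta/\partial c_{33}=0$ and $\partial\theta/\partial c_{13}\ne0$. The derivative of $\theta$ in the positive-semidefinite direction $(\tau\mathbf e_1+\mathbf e_3)(\tau\mathbf e_1+\mathbf e_3)^{\mathsf T}$ is
$$\tau^2\,\frac{\partial\theta}{\partial c_{11}}+\tau\,\frac{\partial\theta}{\partial c_{13}}.$$
It takes both signs for $\tau$ near $0$, so $\theta$ is not monotone in either direction.

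For the other two objectives, let $S_1$ be uniform on $\{\{1,3\},\{2,4\}\}$, and let $S_2$ be uniform on $\{\{1,2\},\{3,4\}\}$. Both have mean $\mathbf e/2$. Let

$$
M:=\tfrac{\alpha+\beta}2\big(I+\rho(\mathbf e_1\mathbf e_2^{\mathsf T}+\mathbf e_2\mathbf e_1^{\mathsf T})\big),\qquad\rho:=\tfrac{\beta-\alpha}{\beta+\alpha},
$$

and label $\{c_1,c_2\}=\{\alpha,\beta\}$ so that $c_1I\succeq_\varepsilon M\succeq_\varepsilon c_2I$.

**Factorization.** If all differences were concave, Lemma 2 would give

$$G(\mathbf e/2;c_1I,c_2I)\ge2\log(c_1/c_2)-\tfrac12\log(1-\rho^2)>2\log(c_1/c_2).$$

This contradicts homogeneity.

**BQP.** Let $C_1=c_1I$ and $C_2=M$. Keep $x=\mathbf e/2$, and move $Y$ from $\mathbb E\,\mathbf 1_{S_1}\mathbf 1_{S_1}^{\mathsf T}$ to $\mathbb E\,\mathbf 1_{S_2}\mathbf 1_{S_2}^{\mathsf T}$. The diagonal of $Y$ stays fixed, and $Y_{12}$ runs over $[0,\frac12]$. On this segment, the difference equals a constant minus $\log(1-bY_{12}^2)$, for some $b>0$. So it is strictly convex. ∎

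## 6. Branch-and-bound

In this section, we allow both types, arbitrary $\Phi_1$ and $\Phi_2$, and arbitrary difference relaxations. Regularity is not assumed.

Let $n=2m$ and $s=m$. Split $N$ into blocks $N_-$ and $N_+$ of size $m$, in that order, and let

$$
B:=\begin{pmatrix}I_m+\frac1m\mathbf e\mathbf e^{\mathsf T}&0\\0&I_m-\frac1{2m}\mathbf e\mathbf e^{\mathsf T}\end{pmatrix},\qquad B_T:=\tfrac12I_n.\tag{6}
$$

The eigenvalues of $B$ are $2,1,\dots,1,\frac12$, so $B\succeq B_T$. For every $S$,

$$\det B[S]=\Big(1+\frac{|S\cap N_-|}m\Big)\Big(1-\frac{|S\cap N_+|}{2m}\Big)\in[\tfrac12,2].$$

So $N_-$ is the unique optimal solution, with value $z=(m+1)\log2$, and every feasible value is at least $z-\log4$. The spectral bound is at most
$$\sum_{\ell=1}^s\big(\log\lambda_\ell(B)-\log\lambda_{n-\ell+1}(B_T)\big)=z,$$
so it is exact.

### 6.1. Bounding subproblems

A *face* is obtained by fixing some variables at $0$ or $1$. The other variables are *free*.

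[PFL] describe two ways to fix a variable. One adds a constraint. The other reduces the matrices, by deletion or by a Schur complement, and adds a constant to the objective. A *difference bound for a face* reduces any subset of the fixed variables, forms (DB) for the reduced matrices, and imposes the remaining fixings as constraints.

**Lemma 13.** *Let $w\ge1$ be an integer. Consider a face of instance (6) with at least $8w$ free variables in each block. Suppose that its feasible solutions set at least $2w$ free variables to $1$ and at least $2w$ to $0$. Then every difference bound for this face is at least*

$$z-\log4+\frac{w^3}{4m^2}.$$

*Proof.* Let $\tilde B$ be the reduced version of $B$. The reduced version of $B_T$ is $\frac12I$. Taking the Schur complement of $f$ indices in $I+c\,\mathbf e\mathbf e^{\mathsf T}$ gives $I+\frac c{1+cf}\mathbf e\mathbf e^{\mathsf T}$.

Let $\varepsilon$ be the type of the bound, and let $R$ be the set of unreduced indices in $N_\varepsilon$. Then
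$$\tilde B[R]=I-\varepsilon b\,\mathbf e\mathbf e^{\mathsf T},$$
where $b=1/(m+f)$ for $\varepsilon=-$ and $b=1/(2m-f)$ for $\varepsilon=+$, for some $0\le f\le m$. In both cases, $b\ge1/(2m)$.

Let $\Lambda:=\frac12\Phi_1^{-2}\Phi_2^2$. The ordering required in (DB) is $\tilde B\succeq_\varepsilon\Lambda$. Hence

$$\operatorname{Diag}(\delta):=\varepsilon(I-\Lambda[R])\succeq b\,\mathbf e\mathbf e^{\mathsf T}.$$

So $\delta>0$, and testing with the vector $(1/\delta_i)_{i\in R}$ gives

$$\sum_{i\in R}1/\delta_i\le1/b\le2m.\tag{7}$$

By (7), fewer than $4w$ indices have $1/\delta_i>m/(2w)$. We can therefore choose $4w$ free indices in $R$ with $1/\delta_i\le m/(2w)$, and group them into $2w$ pairs. For a pair $\{i,j\}$, let

$$\eta_{ij}:=(1/\delta_i+1/\delta_j)^{-1}\ge w/m.$$

Form $\Delta$ from $\operatorname{Diag}(\delta)$ by replacing the block of each pair with $\eta_{ij}\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. For any vector $y$, the Cauchy–Schwarz inequality gives

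$$
\eta_{ij}(y_i+y_j)^2\le\delta_iy_i^2+\delta_jy_j^2
\qquad\text{and}\qquad
(\mathbf e^{\mathsf T}y)^2\le\Big(\sum_{i\in R}1/\delta_i\Big)\,y^{\mathsf T}\Delta y.
$$

With (7), these show that $b\,\mathbf e\mathbf e^{\mathsf T}\preceq\Delta\preceq\operatorname{Diag}(\delta)$.

Let $M$ be block diagonal, equal to $I-\varepsilon\Delta$ on $R$ and to $\Lambda$ elsewhere. Then $\tilde B\succeq_\varepsilon M\succeq_\varepsilon\Lambda$, so $M\succ0$. Apart from the pairs, $M$ is diagonal. On a pair, its correlation $\rho_{ij}:=M_{ij}/\sqrt{M_{ii}M_{jj}}$ satisfies

$$|\rho_{ij}|=\frac{\eta_{ij}}{1-\varepsilon\eta_{ij}}\ge\frac{\eta_{ij}}{1+\eta_{ij}}\ge\frac w{m+w}\ge\frac w{2m}.$$

By hypothesis, the face contains a point $x$ that equals $\frac12$ on the paired indices and is binary elsewhere. Define two random selections with mean $x$, each by a fair coin:

- $S_1$ takes either all first members or all second members of the pairs;
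- $S_2$ takes either the first $w$ pairs or the last $w$ pairs.

Both agree with $x$ on the other indices. Apply Lemma 2 with $M_0=\Phi_1\Lambda\Phi_1$, $M_1=\Phi_1M\Phi_1$ and $M_2=\Phi_1\tilde B\Phi_1$. Because $\Lambda$ is diagonal, $\mathbb E\operatorname{ldet}\Lambda[S_1]=\mathbb E\operatorname{ldet}\Lambda[S_2]$. So the objective at $x$, including the constant from the reductions, is at least the expected MERSP value of the solution given by $S_2$, plus

$$
\mathbb E\operatorname{ldet}M[S_1]-\mathbb E\operatorname{ldet}M[S_2]=-\frac12\sum_{\text{pairs}}\log(1-\rho_{ij}^2)\ge w\Big(\frac w{2m}\Big)^2.
$$

Every MERSP value is at least $z-\log4$, which gives the stated bound. ∎

### 6.2. The size of the tree

We consider B&B algorithms that branch on single variables and may fix variables. They discard a face only if it has at most one feasible solution, or if some difference bound for it is at most $z+1$. The relaxation, its type and both scalings may be chosen afresh for each face.

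This model includes the duality-based variable fixing of [PFL]. There, the dual solution certifies that the relaxation falls below the incumbent value on the face being discarded.

**Theorem 14.** *On instance (6), the spectral bound is exact, while every difference bound is at least $z+n/4096-O(1)$. Every B&B algorithm of the kind just described explores at least $2^{n/2-O(n^{2/3})}$ nodes.*

*Proof.* For the gap, apply Lemma 13 at the root with $w=\lfloor m/8\rfloor$.

For the tree, let $w=\lceil3m^{2/3}\rceil$, so that $w^3/(4m^2)-\log4>1$. Then no discarded face satisfies the hypotheses of Lemma 13. There are two ways for them to fail.

- Some block has fewer than $8w$ free variables. Then the face has at most $2^{m+8w}$ feasible solutions.
- Fewer than $2w$ ones, or fewer than $2w$ zeros, remain to be placed. Then the face has at most $n^{2w}$ feasible solutions, and $n^{2w}\le2^{m+8w}$ for large $m$.

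The discarded faces cover all $\binom{2m}m\ge4^m/(2m+1)$ feasible solutions. So there are at least $2^{m-8w}/(2m+1)$ of them. A node discards at most $n+1$ faces, counting one for each variable that it fixes. Dividing by $n+1$ gives the node count. ∎

The counting step follows the style of [Jeroslow, 1974].

[PFL, Theorem 5] shows that the complementary NLP bound dominates the spectral bound when there are at most $s$ targets. By Theorem 14, no difference bound can dominate it on all instances, even with two different g-scalings.

## 7. Outlook

Among regular difference relaxations, only the scaling parameters of hNLP-Id remain to be chosen. For a common g-scaling, that choice is a convex problem. We do not know whether two different g-scalings can be optimized efficiently.

Our results do not limit all convex relaxations of MERSP. They leave open relaxations that treat the two log-determinants by different formulas. They also leave open relaxations that share auxiliary variables between the two terms, apart from the BQP case in §5. A further possibility is to certify concavity for one particular instance rather than on a Loewner interval, as [Anstreicher, Fampa, Lee, Li and Ponte, 2026] do for special MESP instances. Finally, we have not treated the singular covariance matrices considered in [PFL].

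## References

Anstreicher, K.M., 2018. Maximum-entropy sampling and the Boolean quadric polytope. *Journal of Global Optimization* 72.

Anstreicher, K.M., 2020. Efficient solution of maximum-entropy sampling problems. *Operations Research* 68.

Anstreicher, K.M., Fampa, M., Lee, J., Li, Y., Ponte, G., 2026. New insights into the NLP-Id bound for maximum-entropy sampling. arXiv:2609.01214.

Anstreicher, K.M., Fampa, M., Lee, J., Williams, J., 1999. Using continuous nonlinear relaxations to solve constrained maximum-entropy sampling problems. *Mathematical Programming* 85.

Anstreicher, K.M., Fampa, M., Lee, J., Williams, J., 2001. Maximum-entropy remote sampling. *Discrete Applied Mathematics* 108.

Bueso, M.C., Angulo, J.M., Alonso, F.J., 1998. A state-space model approach to optimum spatial sampling design based on entropy. *Environmental and Ecological Statistics* 5.

Chen, Z., Fampa, M., Lee, J., 2023. On computing with some convex relaxations for the maximum-entropy sampling problem. arXiv:2112.14291.

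Chen, Z., Fampa, M., Lee, J., 2025. Generalized scaling for the constrained maximum-entropy sampling problem. arXiv:2306.14661.

Diggavi, S.N., Cover, T.M., 2001. The worst additive noise under a covariance constraint. *IEEE Transactions on Information Theory* 47.

Efron, B., Stein, C., 1981. The jackknife estimate of variance. *Annals of Statistics* 9.

Jeroslow, R.G., 1974. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6.

Liu, S., Chepuri, S.P., Fardad, M., Maşazade, E., Leus, G., Varshney, P.K., 2016. Sensor selection for estimation with correlated measurement noise. arXiv:1508.03690.

Nikolov, A., 2015. Randomized rounding for the largest simplex problem. *Proceedings of STOC 2015*.

Pázman, A., Hainy, M., Müller, W.G., 2022. A convex approach to optimum design of experiments with correlated observations. arXiv:2103.02989.

Ponte, G., Fampa, M., Lee, J., 2026. The hyper-scaled NLP bound for maximum-entropy remote sampling. arXiv:2601.20970.

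Shen, L., Kılınç-Karzan, F., 2026. From majorization to scaling: Advancing convex relaxations of maximum entropy sampling problem. arXiv:2604.10363.
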